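\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}

\title{Minimax Excess Risk and Exact Persistence Conditions\\
for Nonparametric Reduced Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction of a $q$-dimensional response from $p$ covariates,
relative to the functional nuclear norm ball of additive models introduced by
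Foygel, Horrell, Drton and Lafferty. The model may be misspecified and the
design is arbitrary. For all $n$, $q$, $p\ge2$ and radii $\beta\ge p^{-1/2}$,
we determine the minimax excess risk up to a constant factor. It is attained by
blockwise thresholding of singular values, without knowledge of the radius or
the design distribution. We also give a necessary and sufficient condition for
persistence of empirical risk minimization. For fixed $p$, smoothness two and
$q=o(n)$, the known condition $\beta=o((n/q)^{1/4})$ improves to
$\beta=o(n^{1/2})$ for that estimator and to $\beta=o(n^2)$ for the best one.
Both conditions are sharp. When $p$ grows, the correct dependence on $p$ is
polynomial, and the logarithmic dependence stated earlier cannot be achieved.
\end{abstract}

\section{Introduction}

Suppose that a response $Y\in\R^q$ is to be predicted from covariates
$X\in[0,1]^p$, using $n$ independent observations. When both dimensions are
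large, it is natural to look for a predictor
\begin{equation}\label{eq:model}
M(X)=\sum_{s=1}^r D_s\,u_s\,g_s(X),\qquad g_s(X)=\sum_{j=1}^p v_{js}(X_j),
\qquad u_s\in\R^q,
\end{equation}
in which the responses share a few smooth additive factors. \citet{FHDL}
introduced these constrained rank additive models and measured their size by
the functional nuclear norm $\sum_sD_s$. Their main statistical result,
Proposition~7.1, concerns the ball $\cM(\beta)$ of radius $\beta$, with
components of Sobolev smoothness two. It states that empirical risk
minimization is persistent in the sense of \citet{GR}, meaning that its excess
risk tends to zero in probability, provided that
\begin{equation}\label{eq:old}
\beta=o\Bigl(\bigl\{n/(q+\log(pq))\bigr\}^{1/4}\Bigr).
\end{equation}
The model need not be correct, and the design is unrestricted.

Linear reduced rank regression is well understood
\citep{BSW,NW,KLT}. For linear prediction over $\ell_1$ balls, localization is
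known to improve fourth-root persistence conditions to essentially square-root
ones \citep{BMN,Men}. In nonparametric multivariate regression, upper bounds
have been obtained for varying-coefficient models by \citet{LM}, and for
reduced rank kernel methods by \citet{WZ} and \citet{BM}. These three papers
assume a correct model. \citet{MP} and \citet{You} bound the excess risk of
multi-task learning over trace norm balls in a fixed Hilbert space. Minimax
rates for additive models with a scalar response are given by \citet{RWY} under
sparsity, and by \citet{FGL} under bounds on the joint density. To our
knowledge, neither the minimax excess risk over $\cM(\beta)$ nor the exact
range of persistence has been found.

We determine both. Let $\alpha>1/2$ be the smoothness, and let $\kappa\le p$
bound the dependence among the covariates as in \eqref{eq:P} below. The value
$\kappa=p$ allows every design. Put
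\[
d=p^{1+1/(2\alpha)},\qquad \bar r=\min(q,d),\qquad
\gamma=\gamma(\kappa)=\gamma_1+\gamma_2,
\]
where
\begin{align}
\gamma_1&=\min\biggl\{\beta\sqrt{\frac{\kappa q}{n}},\
 \Bigl(\frac{\beta^2dq^2}{n^2}\Bigr)^{1/3},\ \frac{q\bar r}{n}\biggr\},
 \label{eq:g1}\\
\gamma_2&=\min\biggl\{\beta\sqrt{\frac dn},\
 \Bigl(\beta^2\,\bar r^{\,2\alpha-1}(d/n)^{2\alpha}\Bigr)^{1/(2\alpha+1)}
 \biggr\}.\label{eq:g2}
\end{align}
These are the costs of estimating the directions $u_s$ and the factors $g_s$.
For $\kappa\ge2$ and $\kappa\beta^2\ge1$ we show that the minimax excess risk
is of order $\min(1,\gamma)$, with no logarithmic gap. Empirical risk
minimization pays the additional price
\begin{equation}\label{eq:chi}
\chi=\frac{\beta^2p^2L}{n},\qquad L=\log\bigl(2+\min(p,n/p)\bigr).
\end{equation}
For $p\ge2$ it is persistent over all designs if and only if
$\min\{p\beta^2,\gamma(p)+\chi\}\to0$. For fixed $p$ this is much weaker than
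\eqref{eq:old}. For growing $p$ it also corrects \eqref{eq:old}, which is not
sufficient for any estimator, even with independent covariates.

Section~\ref{sec:model} fixes the setting. Section~\ref{sec:pen} builds a
penalty from the sum of the univariate smoother matrices, and
Section~\ref{sec:alg} turns it into a prediction algorithm. The minimax rate is
established in Section~\ref{sec:risk} (Theorem~\ref{thm:minimax}). Empirical
risk minimization and persistence are treated in Section~\ref{sec:erm}
(Theorems~\ref{thm:erm} and~\ref{thm:pers}). Section~\ref{sec:ex} compares the
results with \eqref{eq:old} in several regimes.

\section{Constrained Rank Additive Models}\label{sec:model}

Fix $\alpha>1/2$, $K\ge1$ and $B,\sigma>0$. Fix also an orthonormal basis
$\psi_0\equiv1,\psi_1,\dots$ of $L^2[0,1]$ with $|\psi_k|\le A$ everywhere,
such as the cosine basis. The letters $c$ and $C$ denote positive constants
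that depend only on $(\alpha,K,A,B,\sigma)$. For $v=\sum_ka_k\psi_k$ put
$|v|_\alpha^2=\sum_{k\ge1}k^{2\alpha}a_k^2$. When this is finite, the series
converges uniformly and defines $v$ at every point. We write
$\|f\|^2=\E\|f(X)\|_2^2$, and $\|f\|_n$ for the empirical norm on $n$ points,
with similar notation for inner products. A matrix $F$ has singular values
$s_i(F)$ and nuclear, Frobenius and spectral norms $\|F\|_*$, $\|F\|_F$ and
$\spn F$.

The class $\cM(\beta)$ consists of the functions \eqref{eq:model}, of any rank
$r\ge0$, with orthonormal $u_1,\dots,u_r$ and
\[
D_s>0,\quad \sum_sD_s\le\beta,\quad |v_{js}|_\alpha\le K,\quad
\E v_{js}(X_j)=0,\quad \sum_j\ip{v_{js}}{v_{jt}}=\mathbf 1\{s=t\}.
\]
For $\alpha=2$ this is the class of \citet{FHDL}, with their convention that
components are centered, and with the zero function included. They allow the
basis to vary with $j$, which changes nothing in our upper bounds. The class
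depends on the marginals of $X$. It is compact in the supremum norm, but need
not be convex.

Let $m(X)=\E(Y\mid X)$ and $W=Y-m(X)$. For $1\le\kappa\le p$, let $\cP(\kappa)$
be the set of distributions such that
\begin{equation}\label{eq:P}
\|m(X)\|_2\le B,\qquad
\E\bigl(e^{u^\top W}\mid X\bigr)\le e^{\sigma^2\|u\|_2^2/2},\qquad
\Var\sum_jv_j(X_j)\le\kappa\sum_j\Var v_j(X_j)
\end{equation}
for all $u\in\R^q$ and all square integrable $v_j$. The first two conditions
are a dimension-free form of the assumptions of \citet{FHDL}, that the
regression function is bounded and the noise is Gaussian. All our lower bounds
use Gaussian noise independent of $X$. The third condition always holds with
$\kappa=p$, and it holds with $\kappa=1$ for independent covariates.

With $R(f)=\E\|Y-f(X)\|_2^2$, the excess risk of a predictor $f$ is
\[
\cE(f)=R(f)-\min_{M\in\cM(\beta)}R(M)=\|f-m\|^2-\cA,\qquad
\cA=\min_{M\in\cM(\beta)}\|M-m\|^2.
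\]
The minimax excess risk is
$\mathfrak R=\inf_{\hat f}\sup_{P\in\cP(\kappa)}\E\,\cE(\hat f)$, where
$\hat f$ ranges over all estimators.

We record some elementary facts. A function $M\in\cM(\beta)$ has components
$M_j^k=\sum_sD_su_s^kv_{js}$, where $k$ indexes the responses. By \eqref{eq:P}
and the orthonormality of the $u_s$,
\begin{equation}\label{eq:size}
\|M\|^2\le\kappa\beta^2,\qquad \sum_{j,k}\|M_j^k\|^2\le\beta^2,\qquad
\sum_{j,k}|M_j^k|_\alpha^2\le pK^2\beta^2.
\end{equation}
Since $d\ge\kappa$, inspection of the three terms in \eqref{eq:g1} gives
\begin{equation}\label{eq:floor}
\gamma\ge\min(\kappa\beta^2,1/n).
\end{equation}

\section{Blockwise Nuclear Norm Penalization}\label{sec:pen}

In this section we fix $N\ge n$ design points. A vector-valued function $M$ is
represented by the $N\times q$ matrix $F_M$ of its values divided by $\sqrt N$,
so that $\|F_M\|_F=\|M\|_N$.

Let $S_j$ be the $N\times N$ smoother matrix of univariate least squares on the
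$j$th covariate with penalty $p^{-1}|v|_\alpha^2$. Equivalently, $S_j$ is the
symmetric matrix with
\begin{equation}\label{eq:S}
\ip y{S_jy}_N=\sup_v\bigl\{2\ip yv_N-\|v\|_N^2-p^{-1}|v|_\alpha^2\bigr\},
\qquad y\in\R^N,
\end{equation}
where $v$ is evaluated at the $j$th covariate. Thus $0\preceq S_j\preceq I$.
The combination of an empirical norm and a smoothness seminorm is as in
\citet{MGB}. Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $S=\sum_jS_j$,
and set $\mu_i=0$ for $i>N$.

\begin{proposition}\label{prop:spec}
Every member of $\cM(\beta)$ has rank $r\le C\bar r$. For every design,
$\tr S\le Cd$ and $\mu_i\le C(d/i)^{2\alpha}$.
\end{proposition}

\begin{proof}
Let $\nu$ be a probability measure on $[0,1]$ and let $l\ge1$. The map
$(b_k)_{k\ge l}\mapsto\sum_{k\ge l}b_kk^{-\alpha}\psi_k$ from $\ell_2$ to
$L^2(\nu)$ has squared Hilbert--Schmidt norm at most $Cl^{1-2\alpha}$. Its
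$(l+1)$st singular value is therefore at most $Cl^{-\alpha}$. Its first $l$
left singular vectors, together with $\psi_0,\dots,\psi_{l-1}$, span a space
$E$ with
\begin{equation}\label{eq:width}
\dim E\le2l,\qquad
\operatorname{dist}_{L^2(\nu)}(v,E)\le Cl^{-\alpha}|v|_\alpha
\quad\text{for all }v.
\end{equation}
Apply this to each marginal of $X$, with $l$ a sufficiently large multiple of
$p^{1/(2\alpha)}$. The $r$ orthonormal tuples $(v_{js})_{j\le p}$ then lie
within squared distance $1/2$ of a space of dimension at most $2pl$. Bessel's
inequality gives $r/2\le2pl\le Cd$. Also $r\le q$.

Now take $\nu$ to be the $j$th empirical marginal. For $y$ orthogonal to $E$,
\eqref{eq:S} and \eqref{eq:width} give
$\ip y{S_jy}_N\le Cpl^{-2\alpha}\|y\|_N^2$. Hence the $i$th eigenvalue of $S_j$
is at most $\min(1,Cpi^{-2\alpha})$, and summation gives $\tr S\le Cd$. Taking
the trace of $S$ on the orthogonal complement of the first $l$ eigenvectors of
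all the $S_j$, we get $\sum_{i>pl}\mu_i\le Cp^2l^{1-2\alpha}$. Thus
$\mu_{2pl}\le Cpl^{-2\alpha}$. Together with $\mu_1\le p$, this gives
$\mu_i\le Cp(p/i)^{2\alpha}=C(d/i)^{2\alpha}$.
\end{proof}

Choose an ordered eigenbasis of $S$ by a fixed measurable rule. As in classical
blockwise shrinkage \citep[Chapter~3]{Tsy}, we divide it into growing blocks.
Let $\Pi_0$ project onto the first $q$ eigenvectors. For $\ell\ge1$, let
$\Pi_\ell$ project onto those with index in $(2^{\ell-1}q,2^\ell q]$. Indices
beyond $N$ are omitted. With $t_\ell=(2^\ell q/N)^{1/2}$, define a penalty and
a measure of complexity by
\[
\Omega(F)=\sum_\ell t_\ell\|\Pi_\ell F\|_*,\qquad
\rho(F)=\sum_\ell\sum_i\min\bigl\{t_\ell\,s_i(\Pi_\ell F),\,t_\ell^2\bigr\}.
\]
For $M\in\cM(\beta)$, with a fixed representation \eqref{eq:model}, put
\[
\theta(M)=\frac1\beta\sum_sD_s\Bigl\{\Bigl(\sum_j\|v_{js}\|_N^2\Bigr)^{1/2}
 +\kappa^{-1/2}\|g_s\|_N\Bigr\}.
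\]
If the design is sampled from $P\in\cP(\kappa)$, then $\E\,\theta(M)\le2$ for
each fixed $M$.

\begin{proposition}\label{prop:rho}
For $M,M'\in\cM(\beta)$ we have $\rho(F_M-F_{M'})\le C\theta\gamma$, where
$\theta=1+\theta(M)+\theta(M')$.
\end{proposition}

\begin{proof}
Insert a common multiple of $v_{1s},\dots,v_{ps}$ in \eqref{eq:S}, sum over
$j$, and optimize the multiple. This gives
\[
\ip y{g_s}_N^2\le\Bigl(K^2+\sum_j\|v_{js}\|_N^2\Bigr)\ip y{Sy}_N.
\]
The vector of values of $g_s$ is therefore $S^{1/2}z_s$ for some $z_s$ with
$\|z_s\|_N^2\le K^2+\sum_j\|v_{js}\|_N^2$. So $F=F_M-F_{M'}$ has rank at most
$C\bar r$ and satisfies
\[
F=S^{1/2}Z,\qquad \|Z\|_*\le C\theta\beta,\qquad
\|F\|_*\le\theta\beta\sqrt\kappa.
\]

The contribution of block $0$ to $\rho(F)$ is at most $t_0\|F\|_*$, and at most
$C\bar rt_0^2$. Projecting out the first $k$ eigenvectors of $S$ shows that
$\sum_{i>k}s_i(F)\le\sqrt{\mu_{k+1}}\,\|Z\|_*$. Since
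$\mu_{k+1}\le Cd/(k+1)$, the contribution is also at most
\[
\frac{kq}n+C\theta\beta\sqrt{\frac{qd}{n(k+1)}}.
\]
Take $k=\lfloor(\beta^2dn/q)^{1/3}\rfloor$. The three bounds together give
$C\theta\gamma_1$.

For $\ell\ge1$, let $\bar\mu_\ell$ be the largest eigenvalue in block $\ell$.
Then $\|\Pi_\ell F\|_*\le\bar\mu_\ell^{1/2}\|\Pi_\ell Z\|_*$. The preceding
block has at least $2^\ell q/4$ eigenvalues, each at least $\bar\mu_\ell$, so
$\sum_{\ell\ge1}t_\ell^2\bar\mu_\ell\le4\tr S/N$. Moreover,
$(\sum_\ell\|\Pi_\ell Z\|_*^2)^{1/2}\le\|Z\|_*$, because the left side is a
norm that agrees with the right side on matrices of rank one. By
Cauchy--Schwarz, the blocks $\ell\ge1$ contribute at most
$C\theta\beta\sqrt{d/n}$ in total. Alternatively, with $x=2^\ell q$, block
$\ell$ contributes at most
\[
C\theta\min\bigl\{\bar rx/n,\ \beta d^\alpha x^{1/2-\alpha}n^{-1/2}\bigr\}.
\]
The first expression increases geometrically in $\ell$ and the second decreases
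geometrically. The sum of the minima is at most a constant times their common
value at the crossing point, which is the second term in \eqref{eq:g2}. These
blocks therefore contribute at most $C\theta\gamma_2$.
\end{proof}

The next two inequalities are blockwise versions of standard estimates for the
nuclear norm; compare \citet{RFP}, \citet{NW} and \citet{KLT}. Put
$\bar\sigma^2=\sigma^2+B^2$.

\begin{proposition}\label{prop:ineq}
For all $N\times q$ matrices $F$ and $\Delta$,
\begin{equation}\label{eq:dec}
\Omega(F)+\Omega(\Delta)-\Omega(F+\Delta)
\le2\rho(F)+2\sqrt{2\rho(F)}\,\|\Delta\|_F.
\end{equation}
Suppose that the rows $\xi_i$ of $\sqrt N\,\Xi$ are independent and satisfy
$\E e^{u^\top\xi_i}\le e^{\bar\sigma^2\|u\|_2^2/2}$ for all $u$. Then there is
a random variable $\zeta$ with $\E\zeta^2\le C/N$ such that
\begin{equation}\label{eq:noise}
\ip\Xi\Delta\le8\bar\sigma\,\Omega(\Delta)+\zeta\|\Delta\|_F
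\quad\text{for all }\Delta.
\end{equation}
\end{proposition}

\begin{proof}
Let $F_k$ be the singular value decomposition of $F$ truncated at rank $k$.
Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is obtained by projecting out
the column and row spaces of $F_k$. Then
$\|F_k+\Delta''\|_*=\|F_k\|_*+\|\Delta''\|_*$ and
$\|\Delta'\|_*\le\sqrt{2k}\,\|\Delta\|_F$. The triangle inequality yields
\[
\|F\|_*+\|\Delta\|_*-\|F+\Delta\|_*\le2\|F-F_k\|_*+2\sqrt{2k}\,\|\Delta\|_F.
\]
Apply this to $\Pi_\ell F$ and $\Pi_\ell\Delta$, with $k$ the number of
singular values of $\Pi_\ell F$ above $t_\ell$. Multiplying by $t_\ell$,
summing, and using Cauchy--Schwarz gives \eqref{eq:dec}.

A union bound over $1/4$-nets of two unit spheres gives
\[
\PP\bigl(\sqrt N\spn{\Pi_\ell\Xi}>2\bar\sigma x\bigr)
\le9^{2^{\ell+1}q}e^{-x^2/2}.
\]
For $x=4(2^\ell q)^{1/2}+u$ with $u\ge0$, this is at most
$\exp(-3\cdot2^\ell q-u^2/2)$. Hence
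$\zeta^2=q\sum_\ell(\spn{\Pi_\ell\Xi}-8\bar\sigma t_\ell)_+^2$ has mean at most
$C/N$. Now \eqref{eq:noise} follows from trace duality and
$\|\Pi_\ell\Delta\|_*\le\sqrt q\,\|\Pi_\ell\Delta\|_F$.
\end{proof}

\section{A Soft Thresholding Algorithm}\label{sec:alg}

Let $\mathbb Y$ be an $N\times q$ matrix of responses divided by $\sqrt N$, and
consider
\begin{equation}\label{eq:prox}
\hat F=\arg\min_F\Bigl\{\tfrac12\|\mathbb Y-F\|_F^2+\lambda\Omega(F)\Bigr\},
\qquad \lambda=1432\,\bar\sigma.
\end{equation}
We have not tried to optimize the constant. The problem separates over blocks,
and $\Pi_\ell\hat F$ is obtained by soft thresholding the singular values of
$\Pi_\ell\mathbb Y$ at $\lambda t_\ell$.

To predict at a new point, we add it to the design with response zero. This
device comes from the linear forecaster of \citet{Vovk} and \citet{AW}, and the
leave-one-out form of our analysis follows \citet{FW}. The procedure is shown
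in Figure~\ref{fig:alg}, where $[y]_B$ is the projection of $y$ onto the
Euclidean ball of radius $B$. It does not use $\beta$, $\kappa$, $K$ or the law
of $X$. Its output $\tilde f$ need not belong to $\cM(\beta)$. Averaging over
its internal randomization can only lower the expected risk.

\begin{figure}[t]
\hrule\medskip
\textsc{Blockwise Soft Thresholding}

\smallskip
\textit{Input}: A sample of size $n$ and a point $x$. Set $N=n+1$.
\begin{enumerate}
\item[(1)] Add $BG_i$ to the $i$th response, where the $G_i$ are independent
 standard Gaussian vectors.
\item[(2)] Insert the pair $(x,0)$ into the sample at a uniformly random
 position $I\in\{1,\dots,N\}$.
\item[(3)] Form $S=\sum_jS_j$ and the projections $\Pi_\ell$ on these $N$
 points.
\item[(4)] Compute $\hat F$ in \eqref{eq:prox} by thresholding each block.
\end{enumerate}
\textit{Output}: $\tilde f(x)=[\sqrt N\hat F_I]_B$, where $\hat F_I$ is row $I$
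of $\hat F$.
\medskip\hrule
\caption{The estimator $\tilde f$. The variables $G_i$ and $I$ are drawn once
and used for all $x$.}\label{fig:alg}
\end{figure}

The cost of the zero response is controlled by the covariance between the fit
and the noise, the quantity that underlies covariance penalties \citep{Efron}.

\begin{proposition}\label{prop:zero}
Let $T:\R^q\to\R^q$ be Lipschitz and the gradient of a convex function $\Phi$.
Let $\xi=W+BG$, where $W$ is centered and square integrable and $G$ is an
independent standard Gaussian vector. If $\|y\|_2\le B$, then
\[
\bigl\|[T(0)]_B-y\bigr\|_2^2\le\E\|T(y+\xi)-y\|_2^2+356\,\E\ip{T(y+\xi)}\xi.
\]
\end{proposition}

\begin{proof}
Put $\delta=\E\ip{T(y+\xi)}\xi$ and
$\phi(z)=\Phi(y+z)-\Phi(y)-\ip{T(y)}z$. The function $\phi$ is convex and
nonnegative, with $\phi(0)=0$. Hence
$\E\phi(\xi)\le\E\ip{\nabla\phi(\xi)}\xi=\delta$.

For a unit vector $e$, the event $\{e^\top G\ge2\}$ has probability greater
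than $1/44$. Given this event, $\xi$ has mean $tBe$ for some $t>2$. Jensen's
inequality gives $\phi(tBe)\le44\delta$. By convexity, $0\le\phi\le44\delta$ on
the ball of radius $2B$. It follows that, for every unit vector $e$,
\begin{align*}
B\ip{\nabla\phi(-y)}e&\le\phi(-y+Be)-\phi(-y)\le44\delta,\\
B\,\E\ip{\nabla\phi(\xi)}e&\le\phi(Be)-\E\phi(\xi)
 +\E\ip{\nabla\phi(\xi)}\xi\le45\delta.
\end{align*}
Since $T(0)-\E T(y+\xi)=\nabla\phi(-y)-\E\nabla\phi(\xi)$, this difference has
norm at most $89\delta/B$. The function $z\mapsto\|[z]_B-y\|_2^2$ is
$4B$-Lipschitz and is bounded by $\|z-y\|_2^2$. Comparing its values at $T(0)$
and $\E T(y+\xi)$, and applying Jensen's inequality, proves the claim.
\end{proof}

\section{Excess Risk Bounds}\label{sec:risk}

We first bound the risk of $\tilde f$. Draw $N=n+1$ observations and perturb
all their responses, so that $\mathbb Y=F_m+\Xi$, where $\sqrt N\,\Xi$ has rows
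$W_i+BG_i$. Let $\hat F$ be the fit \eqref{eq:prox} to this full sample. The
map $\mathbb Y\mapsto\hat F$ is $1$-Lipschitz and is the gradient of the convex
function
\[
\mathbb Y\mapsto\max_F\bigl\{\ip{\mathbb Y}F-\tfrac12\|F\|_F^2
 -\lambda\Omega(F)\bigr\}.
\]
Given the design and the other responses, the $i$th fitted value
$\sqrt N\hat F_i$ is thus a function of the $i$th response to which
Proposition~\ref{prop:zero} applies. Setting that response to zero gives the
prediction of Figure~\ref{fig:alg} with $I=i$, at an independent test point.
Averaging over $i$, we obtain
\begin{equation}\label{eq:transfer}
\E\|\tilde f-m\|^2\le\E\|\hat F-F_m\|_F^2+356\,\E\ip\Xi{\hat F}.
\end{equation}

Fix $M\in\cM(\beta)$ and put $\Delta=\hat F-F_M$. Since $F_M$ depends only on
the design, $\E\ip\Xi{\hat F}=\E\ip\Xi\Delta$. Strong convexity of
\eqref{eq:prox} gives
\[
\|\hat F-F_m\|_F^2\le\|F_M-F_m\|_F^2-\|\Delta\|_F^2+2\ip\Xi\Delta
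 +2\lambda\{\Omega(F_M)-\Omega(\hat F)\}.
\]
Add $356\ip\Xi\Delta$ to both sides and apply Proposition~\ref{prop:ineq},
conditionally on the design. Since $2\lambda=358\cdot8\bar\sigma$,
\begin{align*}
&\|\hat F-F_m\|_F^2+356\ip\Xi\Delta-\|F_M-F_m\|_F^2\\
&\qquad\le C\rho(F_M)+C\bigl(\sqrt{\rho(F_M)}+\zeta\bigr)\|\Delta\|_F
 -\|\Delta\|_F^2\le C\{\rho(F_M)+\zeta^2\}.
\end{align*}
Take expectations and use \eqref{eq:transfer} and Proposition~\ref{prop:rho}
with $M'=0$. As $\E\|F_M-F_m\|_F^2=\|M-m\|^2$ and $\|\tilde f-m\|\le2B$, we
conclude that
\begin{equation}\label{eq:upper}
\E\,\cE(\tilde f)\le C\min(1,\gamma+1/n).
\end{equation}

For the lower bound we use Assouad's method \citep[Chapter~2]{Tsy}. The main
task is to embed sign matrices in $\cM(\beta)$, while respecting both the exact
orthonormality and the smoothness bound on each component. For an integer
$b\ge1$ put $\kappa_b=\min\{\kappa,d/b,(d/b)^{2\alpha}\}$.

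\begin{proposition}\label{prop:cube}
Let $2\le\kappa\le p$. There is a positive integer $r_0\in[c\bar r,\bar r]$
such that
\[
\mathfrak R\ge c\min\{1,\ ab/n,\ \beta^2\kappa_b/r\}
\]
for all positive integers $a\le q$ and $b$ with $r=\min(a,b)\le r_0$. This
holds even if the law of $X$ is known to the estimator.
\end{proposition}

\begin{proof}
We use two facts about a uniformly random isometry $O:\R^b\to\R^{Jl}$; compare
\citet{DG}. Divide $\R^{Jl}$ into $J$ blocks of length $l$. For fixed vectors
$y$ and $z$, a block $i$, and $t\ge3$,
\begin{equation}\label{eq:haar}
\PP\bigl(\|(Oy)_i\|_2^2>t\|y\|_2^2/J\bigr)\le e^{-tl/8},\qquad
\E\|O^\top z\|_2^4\le3\Bigl(\frac b{Jl}\Bigr)^2\|z\|_2^4.
\end{equation}
To see this, generate a uniform unit vector as the direction of a standard
Gaussian vector. Then $Jl$ times the squared length of $k$ of its coordinates
is a conditional expectation of a $\chi_k^2$ variable. By Jensen's inequality,
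its second moment is at most $3k^2$, and its moment generating function at
$1/4$ is at most $2^{k/2}$.

Put $l_0=\lfloor(p/32)^{1/(2\alpha)}\rfloor$. If $p^3e^{-l_0}<1$, let
$r_0=\min(q,\lceil p/4\rceil l_0)$. Otherwise $p\le C$, and we let $r_0=1$. In
both cases $c\bar r\le r_0\le\bar r\le p^2$.

\emph{The design and the prior.} Let $h$ be the largest even integer not
exceeding $\max\{2,\min(\kappa,d/b)\}$, and put
\[
J=\lfloor p/h\rfloor,\qquad
l=\bigl\lceil\max\{p^{1/(2\alpha)},b/J\}\bigr\rceil.
\]
Then $Jh\ge p/2$ and $l\le5p^{1/(2\alpha)}\max(1,b/d)$, so that
\begin{equation}\label{eq:hl}
h\ge hpl^{-2\alpha}\ge c\kappa_b.
\end{equation}
Let $X$ consist of $h$ copies of each of $J$ independent uniform variables
$U_1,\dots,U_J$, with any remaining covariates constant. The last condition in
\eqref{eq:P} holds because $h\le\kappa$. The vector
$\varphi(X)=(\psi_k(U_i))_{i\le J,\,1\le k\le l}$ has orthonormal entries.

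Draw $O$ as above, and independently a uniform sign matrix
$\omega\in\{-1,1\}^{a\times b}$. Regarding $\R^a$ as a subspace of $\R^q$, set
\[
M(X)=\frac\delta{\sqrt{ab}}\,\omega O^\top\varphi(X),\qquad
m=[M]_B,\qquad W\sim N(0,\sigma^2I_q).
\]
Here $\delta^2$ is a sufficiently small constant times
$\min\{1,ab/n,\beta^2\kappa_b/r\}$. Note that $\|m\|\le\|M\|=\delta$.

\emph{Membership in the class.} We claim that $M\in\cM(\beta)$ with probability
at least $31/32$. Choose orthonormal $u_1,\dots,u_r\in\R^a$, depending only on
$\omega$, whose span contains the columns of $\omega$. Then
$M=\sum_su_sz_s^\top\varphi$, where $z_s=\delta(ab)^{-1/2}O\omega^\top u_s$.
The net argument of Proposition~\ref{prop:ineq} gives
$\spn\omega^2\le C\max(a,b)$ with probability at least $63/64$. Given $\omega$,
apply \eqref{eq:haar} to the $Jr\le p^3$ blocks $z_{s,i}$. Since
$l\ge p^{1/(2\alpha)}$, a constant $t$ makes $p^3e^{-tl/8}\le1/64$. So, with
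probability at least $31/32$,
\[
\spn{(z_1\cdots z_r)}^2\le C\delta^2/r,\qquad
\max_{s,i}\|z_{s,i}\|_2^2\le C\delta^2/(rJ).
\]
On this event put $v^0_{js}=\frac r{\beta h}\sum_kz_{s,ik}\psi_k$ if $X_j$ is a
copy of $U_i$, and $v^0_{js}=0$ if $X_j$ is constant. Then
$M=\sum_s(\beta/r)u_s\sum_jv^0_{js}$. Let
$Q_{st}=\sum_j\ip{v^0_{js}}{v^0_{jt}}$. By \eqref{eq:hl} and the choice of
$\delta$,
\[
\spn Q\le\frac{Cr\delta^2}{\beta^2h}\le1,\qquad
|v^0_{js}|_\alpha^2\le\frac{Cr\delta^2l^{2\alpha}}{\beta^2hp}\le\frac1{16}.
\]

It remains to make the Gram matrix equal to the identity. Arrange the
nonconstant covariates in $J'=Jh/2\ge p/4$ identical pairs. We seek centered
functions $w_{is}$, $i\le J'$, with
\begin{equation}\label{eq:complete}
2\sum_i\ip{w_{is}}{w_{it}}=(I-Q)_{st},\qquad |w_{is}|_\alpha^2\le1/2.
\end{equation}
If $r=1$, take $w_{i1}=\{(1-Q)/(2J')\}^{1/2}\psi_1$. Otherwise $r\le J'l_0$ and
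$J're^{-l_0}<1$. By \eqref{eq:haar} with $t=8$, some isometry
$\R^r\to\R^{J'l_0}$ maps the columns of $(I-Q)^{1/2}$ to vectors $y_s$ whose
blocks all have squared norm at most $8/J'$. Then
$w_{is}=2^{-1/2}\sum_{k=1}^{l_0}y_{s,ik}\psi_k$ satisfies \eqref{eq:complete},
because $4l_0^{2\alpha}/J'\le1/2$.

Add $w_{is}$ to $v^0_{js}$ for one member of pair $i$, and subtract it for the
other. This leaves $M$ unchanged. The cross terms in the Gram matrix cancel, so
it becomes the identity. Each seminorm is at most $1/4+2^{-1/2}<K$. This proves
the claim.

\emph{The Bayes risk.} Given $O$, the function $M$ has $ab$ coefficients
$\pm\delta/\sqrt{ab}$ in an orthonormal system. The map $[\cdot]_B$ is a
contraction. Two sign matrices that differ in one entry therefore give sample
distributions with Kullback--Leibler divergence at most
$2n\delta^2/(ab\sigma^2)\le1/2$. By Pinsker's inequality, every estimate of a
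sign errs with probability at least $1/4$. Hence
$\E\|\hat f-M\|^2\ge\delta^2/4$ for every estimator, where the expectation
includes the prior.

For fixed $y$ we have $\E\|\omega y\|_2^4\le3a^2\|y\|_2^4$. Together with
\eqref{eq:haar} and $\|\varphi\|_2^2\le A^2Jl$, this gives
\[
\E\|M-m\|^2\le B^{-2}\,\E\|M(X)\|_2^4\le9A^4\delta^4/B^2.
\]
Since $0\in\cM(\beta)$, we have
$\cA\le\|M-m\|^2+\delta^2\mathbf 1\{M\notin\cM(\beta)\}$. Also
$\|\hat f-m\|^2\ge\frac12\|\hat f-M\|^2-\|M-m\|^2$. Therefore
\[
\E\,\cE(\hat f)\ge\frac{\delta^2}8-\frac{18A^4\delta^4}{B^2}
 -\frac{\delta^2}{32}\ge\frac{\delta^2}{16}.\qedhere
\]
\end{proof}

We now choose $a$ and $b$. First let $x=n\gamma_1/q$. By \eqref{eq:g1},
\[
x\le\bar r,\qquad \min\{\beta^2\kappa/x,\ \beta^2d/x^2\}\ge xq/n=\gamma_1.
\]
Take $a=q$. If $x\ge1$, take $b=\min(\lfloor x\rfloor,r_0)$, which lies in
$[cx,x]$. If $x<1$, take $b=1$. In both cases Proposition~\ref{prop:cube} gives
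$\mathfrak R\ge c\min(1,\kappa\beta^2,\gamma_1)$.

Next let $x=n\gamma_2$. By \eqref{eq:g2},
\begin{equation}\label{eq:x}
\min\bigl\{\beta^2d/x,\ \beta^2\bar r^{\,2\alpha-1}(d/x)^{2\alpha}\bigr\}
\ge x/n=\gamma_2.
\end{equation}
If $x\le d$, take $a=1$ and $b=\lceil x\rceil$, so that
$\kappa_b\ge c\min(\kappa,d/x)$. If $x>d$, take
$a=\min(\lfloor x/d\rfloor,r_0)$ and $b=\lceil x/a\rceil\ge d$. Then
$r=a\ge c\min(x/d,\bar r)$, and \eqref{eq:x} gives
\[
\beta^2\kappa_b/r\ge c\beta^2a^{2\alpha-1}(d/x)^{2\alpha}\ge c\gamma_2.
\]
In both cases $ab\ge x$, and so
$\mathfrak R\ge c\min(1,\kappa\beta^2,\gamma_2)$. Combining these bounds with
\eqref{eq:upper} and \eqref{eq:floor}, we arrive at our first main result.

\begin{theorem}\label{thm:minimax}
For all $n,p,q\ge1$, $\beta>0$ and $1\le\kappa\le p$, the estimator of
Figure~\ref{fig:alg} satisfies
\[
\sup_{P\in\cP(\kappa)}\Bigl\{\E R(\tilde f)-\min_{M\in\cM(\beta)}R(M)\Bigr\}
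\le C\min(1,\gamma+1/n).
\]
If $\kappa\ge2$, then $\mathfrak R\ge c\min(1,\kappa\beta^2,\gamma)$, even when
the law of $X$ is known. In particular, if $\kappa\ge2$ and
$\kappa\beta^2\ge1$, then
\[
c\min(1,\gamma)\le\mathfrak R\le C\min(1,\gamma).
\]
\end{theorem}

\section{Empirical Risk Minimization and Persistence}\label{sec:erm}

Let $\hat M$ be any measurable minimizer of the empirical risk over
$\cM(\beta)$, chosen from the data and the law of $X$. This is the estimator
analyzed by \citet{FHDL}. We allow all designs, so $\kappa=p$ until further
notice. Put
\[
\epsilon=\min\{p\beta^2,\ \gamma(p)+\chi\}.
\]
The term $\chi$ arises when empirical and population norms are compared. We use
the trace exponential method of \citet{Tropp}, with the function $e^z-1-z$ as
in \citet{HKZ} and \citet{Min}. A suitable shift in the exponent produces the
logarithm $L$ of \eqref{eq:chi}.

\begin{proposition}\label{prop:quad}
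For every law of $X$ and every $0<\eta\le1$ there is a random variable $Z\ge0$
with $\E Z\le CL$ such that, simultaneously for all $g=\sum_jv_j$ with
$|v_j|_\alpha<\infty$,
\[
\bigl|\|g\|_n^2-\|g\|^2\bigr|\le\eta\|g\|^2
 +\frac{Zp}{\eta n}\sum_j\bigl(p\|v_j\|^2+|v_j|_\alpha^2\bigr).
\]
\end{proposition}

\begin{proof}
It suffices to treat series truncated at a fixed order, with constants that do
not depend on the order. Indeed, the least admissible $Z$ increases with the
order, and monotone convergence applies.

Let $\alpha'=\alpha/2+1/4$, which lies in $(1/2,\alpha)$. Define features
\[
\phi_{j0}=c_0p^{-1/2},\qquad
\phi_{jk}(x)=c_0p^{-1/2}k^{-\alpha'}\{\psi_k(x_j)-\E\psi_k(X_j)\},\quad k\ge1,
\]
with a constant $c_0$ small enough that $\|\phi(x)\|_2\le1$. Let
$\Sigma=\E\phi\phi^\top$, and let $\Sigma_0$ be its block diagonal part, with
one block for each $j$. Let $\Lambda_0$ be diagonal with entries $2\log(k+1)$.
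We can write $g=b^\top\phi$, where
\begin{equation}\label{eq:b}
b^\top\Sigma_0b=\sum_j\|v_j\|^2,\qquad
b^\top(I+\Lambda_0)b\le Cp\sum_j\bigl(\|v_j\|^2+|v_j|_\alpha^2\bigr).
\end{equation}

For symmetric matrices $H$ and $T$, let $(x_i,e_i)$ and $(y_k,e'_k)$ be the
eigenpairs of $H+T$ and $H$. Then
\begin{equation}\label{eq:klein}
\tr\bigl(e^{H+T}-e^H-Te^H\bigr)
=\sum_{i,k}(e_i^\top e'_k)^2\{e^{x_i}-e^{y_k}-(x_i-y_k)e^{y_k}\}\ge0,
\end{equation}
which is Klein's inequality. Each term in braces is nonnegative, and decreases
in $y_k$ for $y_k\le x_i$. So if $H\preceq0$, the sum is at least $e^z-1-z$,
where $z=\max\{0,\lambda_{\max}(H+T)\}$.

Put $\Lambda=\Lambda_0+p^2\Sigma_0$. This matrix is block diagonal, so
$\tr(\Sigma e^{-\Lambda})=\tr(\Sigma_0e^{-\Lambda})$. Applying \eqref{eq:klein}
to $-\Lambda$ and $p^2\Sigma_0$ gives
\begin{equation}\label{eq:shift}
\tr e^{-\Lambda}+p^2\tr(\Sigma e^{-\Lambda})\le\tr e^{-\Lambda_0}\le2p.
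\end{equation}
Now fix a sign, let $\phi_i$ be the feature vector of observation $i$, and take
\[
H=-\Lambda-n\eta^2\Sigma,\qquad T=\sum_{i=1}^nT_i,\qquad
T_i=\pm\eta(\phi_i\phi_i^\top-\Sigma).
\]
The $T_i$ are centered with $\spn{T_i}\le1$. Hence
$\log\E e^{T_i}\preceq\E T_i^2\preceq\eta^2\Sigma$. For fixed $H$ and
independent symmetric $T_i$, iteration of \citet[Corollary~3.3]{Tropp} gives
\[
\E\tr\exp\Bigl(H+\sum_iT_i\Bigr)\le\tr\exp\Bigl(H+\sum_i\log\E e^{T_i}\Bigr).
\]
In our case the right side is at most $\tr e^{-\Lambda}$. Using $\E T=0$, then
\eqref{eq:klein} for $-\Lambda$ and $-n\eta^2\Sigma$, and then
\eqref{eq:shift}, we find
\[
\E(e^z-1-z)\le\tr e^{-\Lambda}-\tr e^H
\le\min\{\tr e^{-\Lambda},\,n\tr(\Sigma e^{-\Lambda})\}\le2\min(p,n/p).
\]
Jensen's inequality gives $\E z\le CL$. Finally,
\[
\pm\eta n\bigl(\|g\|_n^2-\|g\|^2\bigr)=b^\top Tb
\le n\eta^2\|g\|^2+b^\top\Lambda b+z\|b\|_2^2.
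\]
Use \eqref{eq:b}, and take $Z=C(1+z_++z_-)$, where $z_\pm$ are the values of
$z$ for the two signs.
\end{proof}

Let $M_*$ minimize $R$ over $\cM(\beta)$. Put $\Delta=\hat M-M_*$ and
$h=m-M_*$, so that $\|h\|^2=\cA$ and
\begin{equation}\label{eq:exc}
\cE(\hat M)=\|\Delta\|^2-2\ip\Delta h\ge\tfrac12\|\Delta\|^2-2\cA.
\end{equation}
We show that
\begin{equation}\label{eq:ermup}
\E\,\cE(\hat M)\le C\bigl(\epsilon+\sqrt{\cA\epsilon}\,\bigr).
\end{equation}
If $\epsilon=p\beta^2$, this follows from the identity in \eqref{eq:exc} and
$\|\Delta\|^2\le4p\beta^2$. Otherwise $\epsilon=\gamma+\chi<p\beta^2$. Then
$p\le2n$ by \eqref{eq:chi}, and $\gamma\ge1/n$ by \eqref{eq:floor}. Since
$\hat M$ minimizes the empirical risk,
\begin{equation}\label{eq:three}
\cE(\hat M)\le\bigl(\|\Delta\|^2-\|\Delta\|_n^2\bigr)+2\ip\Delta W_n
 +2\bigl(\ip\Delta h_n-\ip\Delta h\bigr).
\end{equation}
Fix $0<\eta\le1/12$. Apply Proposition~\ref{prop:quad} to each coordinate of
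$\Delta$ and sum, using \eqref{eq:size}. This gives
\[
\bigl|\|\Delta\|^2-\|\Delta\|_n^2\bigr|\le\eta\|\Delta\|^2+V_1/\eta,
\qquad \E V_1\le C\chi.
\]

For the second term in \eqref{eq:three}, apply Proposition~\ref{prop:quad} to
each covariate separately. Uniformly over the class,
$\|v_{js}\|_n^2\le2\|v_{js}\|^2+Z_j/n$ with $\E Z_j\le C$. Since $p\le2n$ and
$\|g_s\|_n^2\le p\sum_j\|v_{js}\|_n^2$, the quantities $\theta(M)$, with $N=n$,
are bounded over the whole class by one variable with mean at most $C$. Taking
$F=-\Delta$ in \eqref{eq:dec} shows that every matrix satisfies
$\Omega(F)\le\rho(F)+\sqrt{2\rho(F)}\,\|F\|_F$. By \eqref{eq:noise} and
Proposition~\ref{prop:rho}, we get
\[
2\ip\Delta W_n\le\eta\|\Delta\|_n^2+V_2/\eta,\qquad \E V_2\le C\gamma.
\]

For the third term, expand $\Delta$ in the untruncated features $\phi$. By
\eqref{eq:size} and \eqref{eq:b}, its coefficient matrix has Frobenius norm at
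most $Cp\beta$. The sample mean of $h\phi^\top$ has mean squared Frobenius
error at most $\cA/n$. So the third term is at most a variable $V_3$ with
$\E V_3\le C\sqrt{\cA\chi}$.

Altogether, $\cE(\hat M)\le3\eta\|\Delta\|^2+(2V_1+V_2)/\eta+V_3$. By
\eqref{eq:exc}, $3\eta\|\Delta\|^2\le\frac12\cE(\hat M)+12\eta\cA$. The choice
$\eta=\min\{1/12,(\epsilon/\cA)^{1/2}\}$ now gives \eqref{eq:ermup}.

The next construction shows that $\chi$ is needed, including its logarithm. It
forces every minimizer to be large at a rare point that is missing from the
sample.

\begin{proposition}\label{prop:spike}
Let $p\ge2$ and $n\ge12$. For some $P\in\cP(p)$, with probability at least
$1/8$, every empirical risk minimizer has excess risk at least
$c\min(1,p\beta^2,\chi)$.
\end{proposition}

\begin{proof}
Since $\psi_1$ has variance one, its range has diameter at least two. Choose
two points of $[0,1]$ at which its values differ by at least $\sqrt3$. Each
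covariate will take only these two values, which we code as $0$ and $1$. The
coded variable $x_j$ is an affine function of $\psi_1$, with seminorm at most
$1/\sqrt3$.

Let $J=2^k$ be the largest power of two not exceeding
$\max\{2,\sqrt{\min(p,n/p)}\}$. Define $w$ by $(1-w)^n=1/(2J)$. Since
$J\le\max(2,n^{1/4})$ and $n\ge12$,
\[
cL/n\le w\le\log(2J)/n,\qquad Jw\le1/4.
\]
We use $p'=J\lfloor p/J\rfloor\ge p/2$ covariates and keep the others constant.
Give them labels $b_j\in\mathbb F_2^k$, each label occurring equally often. For
$u\in\mathbb F_2^k$, let $x^u$ be the point with coordinates
$u^\top b_j\bmod2$. Put mass $w$ on each $x^u$ with $u\ne0$, and mass
$\pi=\max(1/p',Jw)\le1/2$ on the all-ones point. Put the remaining mass, which
is at least $1/4$, on $x^0$. Each of the $p'$ covariates equals one with
probability between $\pi$ and $\min(2\pi,3/4)$. Hence $V=\sum_j\Var x_j$
satisfies
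\[
3/8\le V\le2\max(1,pJw).
\]

For $u\ne0$, orthogonality of characters shows that, on the support of $X$,
\[
\mathbf 1\{x=x^u\}=-\frac2{p'}\sum_j(-1)^{u^\top b_j}x_j.
\]
The functions $\pm V^{-1/2}(x_j-\E x_j)$ have seminorm at most one, and their
squared norms sum to one. Let $e\in\R^q$ be a unit vector and let
$H=\min\{\beta p'/(2\sqrt V),B/w\}$. It follows that
\[
M_u(x)=H\bigl(\mathbf 1\{x=x^u\}-w\bigr)e\in\cM(\beta).
\]
Let the response be the constant $Y=-wHe$.

The point $x^u$ is missing from the sample with probability $1/(2J)$. Given
this, each of the other $J$ support points is missing with probability at most
$1/(2J)$. So, with probability at least $(J-1)/(4J)\ge1/8$, exactly one support
point is missing, and it is some $x^u$ with $u\ne0$. On this event $M_u$ has
empirical risk zero. Every minimizer then agrees with $M_u$ at the observed
points, and also at $x^u$, because both functions have mean zero. Its excess
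risk is at least
\[
R(M_u)-R(0)=w(1-w)H^2\ge c\min\{1,\ \beta^2p^2w,\ \beta^2p/J\}.
\]
For $J=2$ this is the claim. For $J>2$ we have $Jw\le J^2/n\le1/p$, so the last
term in the minimum can be dropped.
\end{proof}

The noise in this example is degenerate, but that is inessential. With noise
$N(0,s^2I_q)$, every minimizer satisfies $\|\hat M-M_u\|_n\le2\|W\|_n$ on the
same event. The support is finite and both functions are centered, so the
conclusion holds with smaller constants for all sufficiently small $s>0$.

The lower bound of Theorem~\ref{thm:minimax} applies to $\hat M$ as well.
Together with \eqref{eq:ermup} and Proposition~\ref{prop:spike}, it gives our
second main result.

\begin{theorem}\label{thm:erm}
Let $\epsilon=\min\{p\beta^2,\gamma(p)+\chi\}$. For every $P\in\cP(p)$, any
empirical risk minimizer over $\cM(\beta)$ satisfies
\[
\E R(\hat M)-\min_{M\in\cM(\beta)}R(M)
\le C\bigl(\epsilon+\sqrt{\cA\epsilon}\,\bigr),
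\]
where the approximation error $\cA$ is at most $B^2$. If $p\ge2$ and $n\ge12$,
then, however the minimizer is chosen,
\[
\sup_{P\in\cP(p)}\E\,\cE(\hat M)\ge c\min(1,\epsilon).
\]
\end{theorem}

Now let $p$, $q$, $\beta$ and $\kappa$ depend on $n$ in any way. We call
$\hat f$ \emph{persistent over} $\cP(\kappa)$ if
$\sup_{P\in\cP(\kappa)}\PP(\cE(\hat f)>t)\to0$ for every $t>0$.

\begin{theorem}\label{thm:pers}
Let $2\le\kappa\le p$.
\begin{enumerate}
\item[(i)] Empirical risk minimization is persistent over $\cP(p)$ if and only
 if $\min\{p\beta^2,\gamma(p)+\chi\}\to0$.
\item[(ii)] Some estimator is persistent over $\cP(\kappa)$ if and only if
 $\min\{\kappa\beta^2,\gamma(\kappa)\}\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every estimator satisfies $\cE([\hat f]_B)\le\min\{\cE(\hat f),4B^2\}$. So
$\E\,\cE([\hat f]_B)\ge t$ implies $\PP(\cE(\hat f)>t/2)\ge t/(8B^2)$.
Necessity in both parts now follows from Theorem~\ref{thm:minimax} and
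Proposition~\ref{prop:spike}. Sufficiency in (i) follows from
Theorem~\ref{thm:erm} and Markov's inequality, since $\cE(\hat M)\ge0$.

For sufficiency in (ii), use the zero predictor when $\kappa\beta^2\le\gamma$.
Its excess risk is at most $2B\beta\sqrt\kappa$. Otherwise $\gamma\ge1/n$.
Apply Figure~\ref{fig:alg} independently to $k=\lceil\gamma^{-1/2}\rceil$
disjoint subsamples of size $\lfloor n/k\rfloor$, and average the predictors.
Their excess risks are independent, are bounded by $4B^2$ in absolute value,
and have mean at most $Ck\gamma$. Convexity of $\cE$ and Chebyshev's inequality
finish the proof.
\end{proof}

If the centering is dropped from the definition of $\cM(\beta)$, the arguments
for $\kappa=p$ change in only one place. Proposition~\ref{prop:spike} then
exhibits one bad minimizer, and (i) characterizes persistence of all minimizers
simultaneously.

\section{Examples}\label{sec:ex}

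We take $\alpha=2$, as in \citet{FHDL}, so that $d=p^{5/4}$. We assume
$\beta\ge1$ and allow all designs, except in the last example.

\subsection{A Fixed Number of Covariates}

For fixed $p\ge2$, Theorem~\ref{thm:minimax} gives
\[
\mathfrak R\asymp\min\bigl\{1,\ q/n+\beta^{2/5}n^{-4/5}\bigr\},
\]
and the upper bound holds for $p=1$ as well. The argument behind \eqref{eq:old}
gives the rate $\beta^2\sqrt{q/n}$. For a correct model with one covariate,
bounded rank and Sobolev norm of order $\beta$, Theorem~2 of \citet{WZ} gives
$\beta^{2/5}(q/n)^{4/5}$. In the minimax rate the effects of $q$ and $\beta$
add instead of multiplying. The conditions for persistence are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Estimator & Condition & Status\\
\hline
$\hat M$, by \eqref{eq:old} & $\beta=o((n/q)^{1/4})$ & sufficient\\
$\hat M$, by Theorem~\ref{thm:pers} & $q=o(n)$ and $\beta=o(n^{1/2})$
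 & necessary and sufficient\\
Best estimator & $q=o(n)$ and $\beta=o(n^2)$ & necessary and sufficient\\
\hline
\end{tabular}
\end{center}

\subsection{A Growing Number of Covariates}

Suppose that $p\ge2$ and $q\bar r=o(n)$, so that $\gamma_1\to0$. Since
$\gamma_2\le C\sqrt\chi$, empirical risk minimization is persistent exactly
when $\beta^2p^2L=o(n)$. Some estimator is persistent exactly when
\[
\beta=o\Bigl(\max\bigl\{(n/d)^{1/2},\ (n/d)^2\,\bar r^{-3/2}\bigr\}\Bigr).
\]
For $q=\beta=1$, these conditions become $p=o(\sqrt{n/\log n})$ and
$p=o(n^{4/5})$.

\subsection{Independent Covariates}

The polynomial dependence on $p$ does not come from collinearity. Let $X$ be
uniform on $[0,1]^p$, and let $q=1$ and $l=\lfloor p^{1/4}\rfloor$. For any
signs $\omega_{jk}$, the functions
$v_j=(pl)^{-1/2}\sum_{k=1}^l\omega_{jk}\psi_k$ are centered and satisfy
$\sum_j\|v_j\|^2=1$ and $|v_j|_\alpha^2\le l^4/p\le1$. Thus
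$M=\delta\sum_jv_j$ belongs to $\cM(\beta)$ for every $0<\delta\le1$. The Bayes
risk calculation in Proposition~\ref{prop:cube} applies with $a=1$, $b=pl$ and
$O=I$. It shows that every estimator has worst-case expected excess risk at
least
\[
c\min\{1,\ p^{5/4}/n\}.
\]
For $p=n$ and $\beta=1$, condition \eqref{eq:old} holds, yet by the first step
in the proof of Theorem~\ref{thm:pers} no estimator is persistent. So
Proposition~7.1 of \citet{FHDL} does not hold as stated when $p$ grows this
quickly. The entropy bound in its proof contains $\log(pq)$ and the entropy of
a single Sobolev ball, whereas all $p$ components of a factor vary at once.

\section{Summary}

We found the minimax excess risk over the nuclear norm ball of constrained rank
additive models, up to constants and without assuming a correct model. It is
attained by thresholding singular values in the eigenspaces of the summed
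smoother matrices. We also found exactly when empirical risk minimization is
persistent, and when any estimator is. The persistence criteria cover all
sequences of radii and dimensions with $p\ge2$. Two questions about rates
remain open. Our minimax bounds need not match for small radii
$\beta<\kappa^{-1/2}$ or for $\kappa<2$. Under arbitrary misspecification, and
for $\epsilon\le1$, we locate the worst-case excess risk of empirical risk
minimization only between the orders $\epsilon$ and $\sqrt\epsilon$.

\begin{thebibliography}{99}\small

\bibitem[Azoury and Warmuth(2001)]{AW}
Azoury, K.~S. and Warmuth, M.~K. (2001). Relative loss bounds for on-line
density estimation with the exponential family of distributions.
\emph{Mach. Learn.} \textbf{43}, 211--246.

\bibitem[Bartlett et~al.(2012)]{BMN}
Bartlett, P.~L., Mendelson, S. and Neeman, J. (2012). $\ell_1$-regularized
linear regression: persistence and oracle inequalities.
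\emph{Probab. Theory Related Fields} \textbf{154}, 193--224.

\bibitem[Brogat-Motte et~al.(2022)]{BM}
Brogat-Motte, L., Rudi, A., Brouard, C., Rousu, J. and d'Alch\'e-Buc, F.
(2022). Vector-valued least-squares regression under output regularity
assumptions. arXiv:2211.08958.

\bibitem[Bunea et~al.(2011)]{BSW}
Bunea, F., She, Y. and Wegkamp, M.~H. (2011). Optimal selection of reduced rank
estimators of high-dimensional matrices. \emph{Ann. Statist.} \textbf{39},
1282--1309.

\bibitem[Dasgupta and Gupta(2003)]{DG}
Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson
and Lindenstrauss. \emph{Random Structures Algorithms} \textbf{22}, 60--65.

\bibitem[Efron(2004)]{Efron}
Efron, B. (2004). The estimation of prediction error: covariance penalties and
cross-validation. \emph{J. Amer. Statist. Assoc.} \textbf{99}, 619--632.

\bibitem[Ferrere et~al.(2026)]{FGL}
Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression
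under unknown dependent designs. arXiv:2609.39212.

\bibitem[Forster and Warmuth(2002)]{FW}
Forster, J. and Warmuth, M.~K. (2002). Relative expected instantaneous loss
bounds. \emph{J. Comput. System Sci.} \textbf{64}, 76--102.

\bibitem[Foygel et~al.(2013)]{FHDL}
Foygel, R., Horrell, M., Drton, M. and Lafferty, J. (2013). Nonparametric
reduced rank regression. arXiv:1301.1919. Conference version in
\emph{Advances in Neural Information Processing Systems} \textbf{25}.

\bibitem[Greenshtein and Ritov(2004)]{GR}
Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear
predictor selection and the virtue of overparametrization. \emph{Bernoulli}
\textbf{10}, 971--988.

\bibitem[Hsu et~al.(2012)]{HKZ}
Hsu, D., Kakade, S.~M. and Zhang, T. (2012). Tail inequalities for sums of
random matrices that depend on the intrinsic dimension.
\emph{Electron. Commun. Probab.} \textbf{17}.

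\bibitem[Koltchinskii et~al.(2011)]{KLT}
Koltchinskii, V., Lounici, K. and Tsybakov, A.~B. (2011). Nuclear-norm
penalization and optimal rates for noisy low-rank matrix completion.
\emph{Ann. Statist.} \textbf{39}, 2302--2329.

\bibitem[Lian and Ma(2013)]{LM}
Lian, H. and Ma, S. (2013). Reduced-rank regression in sparse multivariate
varying-coefficient models with high-dimensional covariates. arXiv:1309.6058.

\bibitem[Maurer and Pontil(2012)]{MP}
Maurer, A. and Pontil, M. (2012). Excess risk bounds for multitask learning
with trace norm regularization. arXiv:1212.1496.

\bibitem[Meier et~al.(2009)]{MGB}
Meier, L., van de Geer, S. and B\"uhlmann, P. (2009). High-dimensional additive
modeling. \emph{Ann. Statist.} \textbf{37}, 3779--3821.

\bibitem[Mendelson(2014)]{Men}
Mendelson, S. (2014). Learning without concentration. arXiv:1401.0304.

\bibitem[Minsker(2017)]{Min}
Minsker, S. (2017). On some extensions of Bernstein's inequality for
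self-adjoint operators. \emph{Statist. Probab. Lett.} \textbf{127}, 111--119.

\bibitem[Negahban and Wainwright(2011)]{NW}
Negahban, S. and Wainwright, M.~J. (2011). Estimation of (near) low-rank
matrices with noise and high-dimensional scaling. \emph{Ann. Statist.}
\textbf{39}, 1069--1097.

\bibitem[Raskutti et~al.(2012)]{RWY}
Raskutti, G., Wainwright, M.~J. and Yu, B. (2012). Minimax-optimal rates for
sparse additive models over kernel classes via convex programming.
\emph{J. Mach. Learn. Res.} \textbf{13}, 389--427.

\bibitem[Recht et~al.(2010)]{RFP}
Recht, B., Fazel, M. and Parrilo, P.~A. (2010). Guaranteed minimum-rank
solutions of linear matrix equations via nuclear norm minimization.
\emph{SIAM Rev.} \textbf{52}, 471--501.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} \textbf{12}, 389--434.

\bibitem[Tsybakov(2009)]{Tsy}
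Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.

\bibitem[Vovk(2001)]{Vovk}
Vovk, V. (2001). Competitive on-line statistics.
\emph{Internat. Statist. Rev.} \textbf{69}, 213--248.

\bibitem[Wang and Zhou(2020)]{WZ}
Wang, W. and Zhou, Y.-H. (2020). Reduced rank multivariate kernel ridge
regression. arXiv:2005.01559.

\bibitem[Yousefi et~al.(2016)]{You}
Yousefi, N., Lei, Y., Kloft, M., Mollaghasemi, M. and Anagnostopoulos, G.~C.
(2016). Local Rademacher complexity-based learning guarantees for multi-task
learning. arXiv:1602.05916.

\end{thebibliography}
\end{document}
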